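# The Critical Network Size for Distributed Online Control of Unknown Time-Varying Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, to within one agent, how large a network must be to compete with the best stabilizing linear state feedback when the dynamics are unknown and may change at every step. The agents are $n$ copies of an open-loop stable linear system with $d_1$ states and $d_2$ inputs, driven by a common disturbance. Dynamics, disturbances and convex costs are chosen by an oblivious adversary. Let $d=d_1+d_2$. For $n\ge d+1$, we give an algorithm with $\tilde O(\sqrt T)$ individual regret on every connected graph, with polynomial dependence on all other parameters. It tolerates inverse-polynomial private noise, but it is not efficient in computation or communication. For $n\le d-1$ and $d_1\ge C\log d$, we prove that every algorithm has regret at least $n\min\{T,2^{d_1/14}\sqrt T\}/\mathrm{poly}(d)$ on systems whose stability parameters are polynomial in $d$. This holds with unlimited communication, exact observations and known disturbances. If the disturbance is measured after each round, $d$ agents suffice, so the threshold is exact.

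## I. Introduction

In online control, a controller faces costs and disturbances that are unknown in advance. It is judged by its *regret* against the best linear feedback in hindsight. Chang [1] studies a distributed version in which $n$ identical systems are driven by the same disturbance and each agent sees one summand of the cost. For known time-invariant dynamics, spectral filtering gives every agent $\tilde O(\sqrt T)$ regret. Unknown dynamics and time-varying dynamics are both left open there.

The combination of the two is the hard case. When the system changes at every step, past data say nothing about the present dynamics. The convex relaxations behind spectral and disturbance-feedback controllers also stop approximating state feedback [8]. For a single agent, the algorithm of [8] achieves only a nonparametric rate against this benchmark.

A network has a resource that a single agent lacks: it tests the *same* dynamics at $n$ points at once. In [1], [2] the network only adds to the regret bound. We ask whether it can instead replace a model, and how many agents this takes.

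The main difficulty is the lower bound. With $d-1$ agents, each transition matrix can be observed exactly in all but one direction, and the agents can move that direction adaptively. They also need only the long-run performance of a policy, and not the individual matrices. Failure of identification therefore does not imply large regret. The missing information has to compound over time while the benchmark policies stay stable. We arrange this by letting the closed loop compute with the entries of the feedback gain. The computation routes each policy repeatedly through the unobserved direction, where its state is multiplied by a hidden sign.

The paper makes three contributions.

1. For $n\le d-1$ and $d_1\ge C\log d$, we prove that regret is linear, up to a factor $\mathrm{poly}(d)$, until a time exponential in $d_1$ (Theorem 2). The hard systems have stability parameters polynomial in $d$. The conclusion holds even for the fixed, known cost $\|x\|^2+\|u\|^2$.

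2. For $n\ge d+1$, we give an inefficient distributed algorithm with $\tilde O(\sqrt T)$ regret and polynomial constants (Theorem 1). It assumes open-loop stability, but neither controllability nor a bound on how fast the system varies.

3. With measured disturbances, the same algorithm needs only $d$ agents. In that model a single additional agent reduces the learning time from exponential to polynomial (Corollary 3). The case $n=d$ with unmeasured disturbances remains open.

## II. Related Literature

**Online Control:** For known time-invariant systems, $\tilde O(\sqrt T)$ regret was obtained in [3]. Spectral filters improve the dependence on the stability margin [4]. Xu [5] reduces control of a known system to learning with switching costs over simulated policy trajectories. For unknown time-invariant systems, [6] gives $\tilde O(T^{2/3})$ regret.

**Time-Varying Dynamics:** Known time-varying systems are treated in [7]. The closest work is that of Minasyan, Gradu, Simchowitz and Hazan [8], on a single agent with unknown time-varying dynamics. They prove linear regret against disturbance-based policies. For state feedback, they prove that offline planning is NP-hard, and they give an inefficient algorithm with a nonparametric rate for a given class of stabilizing gains. Our lower bound concerns state feedback, is information-theoretic, and holds for up to $d-1$ cooperating agents. Other exponential lower bounds concern a single time-invariant plant that is unstable [9] or poorly controllable [10]. As in [9], we exploit directions that the learner has not probed.

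**Distributed Control:** Chang and Shahrampour [2] obtain $\tilde O(\sqrt T)$ regret for known time-invariant dynamics and $\tilde O(T^{2/3})$ for unknown ones. In data-driven control, an ensemble of experiments whose state-input data have rank $d$ is known to determine a time-varying model [11]. This rank count underlies Theorem 1. A different threshold, in the number of learning phases, appears in cooperative exploration of Markov decision processes [12].

**Techniques:** Evaluating formulas by matrix products is due to Barrington [13] and Ben-Or and Cleve [14]. The upper bound uses lazy sampling from exponential weights [15] and rounding to a randomly shifted grid [16], [17].

## III. Preliminaries and Problem Setup

### A. Notation

| Symbol | Meaning |
|---|---|
| $[m]$ | The set $\{1,\dots,m\}$ |
| $\lVert\cdot\rVert$ | Euclidean norm of a vector, spectral norm of a matrix |
| $\Pi_U$ | Projection onto the centered ball of radius $U$ |
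| $e_a$, $E_{ab}$ | The $a$-th basis vector, the matrix $e_ae_b^\top$ |
| $\mathbf 1$, $\mathbb 1[\cdot]$ | The all-ones vector, the indicator function |
| $d$ | The sum $d_1+d_2$ |

### B. Dynamical System and Cost Model

Agent $i\in[n]$ has state $x_{i,t}\in\mathbb R^{d_1}$ and input $u_{i,t}\in\mathbb R^{d_2}$, with $x_{i,1}=0$ and
$$x_{i,t+1}=A_tx_{i,t}+B_tu_{i,t}+w_t+v_{i,t}. \tag{1}$$
The private perturbations are arbitrary subject to $\|v_{i,t}\|\le\nu$. The model of [1] has $\nu=0$ and constant, known matrices.

In round $t$, agent $i$ observes $x_{i,t}$, applies $u_{i,t}$ and receives a function $f_{i,t}$. It then exchanges one message with each neighbor in a connected graph of diameter $D$. Message length and computation are unrestricted. We call the disturbance *measured* if $w_t$ is also revealed at the end of round $t$.

The sequence $(A_t,B_t,w_t,(f_{i,t})_i)_{t\le T}$ is fixed before play and is unknown. The agents know the graph, their indices, $T$, $\nu$ and the constants $\kappa,\gamma,G$ below. They share a random seed.

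### C. Stable Policies and Regret

For $K\in\mathbb R^{d_2\times d_1}$, let $\Phi_K(t,s)=(A_{t-1}+B_{t-1}K)\cdots(A_s+B_sK)$.

**Definition 1.** Let $\kappa\ge1$ and $0<\gamma\le1/2$. A gain $K$ is *$(\kappa,\gamma)$-stable* if $\|K\|\le\kappa$ and $\|\Phi_K(t,s)\|\le\kappa(1-\gamma)^{t-s}$ for all $s\le t$. The set of these gains is $\mathcal S$.

The agents do not know $\mathcal S$. For constant matrices, the diagonalizably stable gains of [1] are $(\kappa^2,\gamma)$-stable.

For an input sequence $u$, let $x_t(u)$ solve (1) without private perturbations. It is an affine function of $u$. Let $x_t^K$ be the corresponding state under $u_t=Kx_t$. With $f_t=\sum_if_{i,t}$, the individual regret of agent $j$ is
$$\mathrm{Regret}_T^j=\mathbb E\sum_{t=1}^Tf_t(x_{j,t},u_{j,t})-\min_{K\in\mathcal S}\sum_{t=1}^Tf_t(x_t^K,Kx_t^K).$$

## IV. Main Theoretical Results

We use time-varying versions of the assumptions in [1].

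**Assumption 1.** $\|B_t\|\le\kappa$ and $\|w_t\|\le1$ for all $t$.

**Assumption 2.** Each $f_{i,t}$ is convex, and is $Gr$-Lipschitz on the centered ball of radius $r$ for every $r\ge1$.

**Assumption 3.** The zero gain is $(\kappa,\gamma)$-stable.

In our algorithm, all agents follow the same randomly selected gain, and $n^\star$ of them add tiny Gaussian probes. Here $n^\star=d$ if the disturbance is measured, and $n^\star=d+1$ otherwise. The probes reveal, with a delay, how every other gain would have performed. Subtracting constants, we take $f_{i,t}(0,0)=0$ in the algorithm and its analysis. Set
$$X=\frac\kappa\gamma,\quad U=9\kappa^2X,\quad R=21\kappa^3X^2,\quad \varepsilon=\frac1{\kappa^3XT},\quad H=\Big\lceil\frac{\log(\kappa^2RT)}\gamma\Big\rceil,\quad \Xi=\frac{\kappa dT}\gamma.$$
Let $\mathcal N$ be an $(\varepsilon/U)$-net of $\{K:\|K\|\le\kappa\}$, contained in that set, with $\log|\mathcal N|=O(d_1d_2\log(\kappa T/\gamma))$.

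We write $\lfloor y\rceil$ for coordinatewise rounding to a uniformly shifted grid of width $\delta$. The shifts come from the shared seed. They are the same for all agents, and independent across rounds, quantities and coordinates.

**Definition 2.** Given affine maps $\tilde x_1(\cdot),\dots,\tilde x_t(\cdot)$, a *$K$-history* is a sequence $(y_s,u_s)_{s\le t}$ such that:

1. $\|u_s\|\le U$ and $\|y_s-\tilde x_s(u)\|\le\varepsilon$ for all $s\le t$;
2. for some $1\le r\le t-2H$, we have $u_s=0$ for $r\le s<r+H$ and $u_s=\Pi_U[Ky_s]$ for $r+H\le s\le t$.

The score $\ell_{i,t}(K)$ is the supremum of $f_{i,t}(y_t,u_t)$ over all $K$-histories, or $0$ if $t\le2H$. Put $\ell_t=\frac12+\frac1{2nGR^2}\sum_i\ell_{i,t}$.

---

**Algorithm 1: Distributed Control by Simultaneous Probing**

**Require:** step size $\eta$, grid width $\delta$, probe size $\alpha$.

In round $t$, agent $i$ performs the following steps.

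1. Compute $p_t(K)\propto\exp(-\eta\sum_{s\le t-2D}\ell_s(K))$ on $\mathcal N$.
2. Select $K_t$ with the shared seed. Draw $K_1\sim p_1$. For $t>1$, keep $K_{t-1}$ with probability $\min\{1,p_t(K_{t-1})/p_{t-1}(K_{t-1})\}$, and otherwise draw from the normalized positive part of $p_t-p_{t-1}$.
3. Let $r\le t$ be the last round in which the gain changed, counting round 1. Set the base input $\bar u_{i,t}$ to $0$ if $t<r+H$, and to $\Pi_U[K_t\lfloor x_{i,t}\rceil]$ otherwise.
4. Apply $u_{i,t}=\bar u_{i,t}+\alpha\xi_{i,t}\mathbb 1[i\le n^\star]$, with independent $\xi_{i,t}\sim N(0,I)$.
5. If $s=t-D\ge1$, choose a model $(\hat A_q,\hat B_q,\hat w_q)_{q<s}$ that satisfies Assumptions 1 and 3 and fits all transitions of agents $1,\dots,n^\star$ up to time $s$ within $\nu$. If the disturbance is measured, require $\hat w_q=w_q$. Round the coefficients of the model's affine map $\hat x_s(\cdot)$ to obtain $\tilde x_s(\cdot)$. Compute $\ell_{i,s}$ on $\mathcal N$.
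6. Forward all known states, inputs and scores to the neighbors.

---

Information crosses the graph in $D$ rounds, so each step uses only available data. The true system is always feasible in step 5. Below, $C$ is a sufficiently large absolute constant.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\nu\le\Xi^{-C}$. Let $n\ge d+1$, or let $n\ge d$ and the disturbance be measured. Run Algorithm 1 with $\eta=\sqrt{\log|\mathcal N|/((H+D)T)}$ and with $\delta,\alpha$ suitable fixed negative powers of $\Xi$. Then every agent $j$ satisfies*
$$\mathrm{Regret}_T^j=O\Big(\frac{nG\kappa^{10}}{\gamma^4}\sqrt{d_1d_2\,(D+1/\gamma)\,T}\;\log\frac{\kappa T}\gamma\Big).$$

**Theorem 2.** *Let $n\le d-1$, $d_1\ge C\log d$, and $\kappa,1/\gamma,T\ge d^C$. Fix any randomized algorithm and any agent $j$. The agents may share all information instantly and know all disturbances in advance.*

*(a) Some instance with $\nu=0$ that satisfies Assumptions 1–3 has*
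$$\mathrm{Regret}_T^j\ge nG\,d^{-C}\min\{T,\;2^{d_1/14}\sqrt T\}.$$

*(b) Some instance with $\nu=0$ that satisfies Assumptions 1 and 3, and has $f_{i,t}(x,u)=\|x\|^2+\|u\|^2$ for all $i,t$, has*
$$\mathrm{Regret}_T^j\ge n\,d^{-C}\min\{T,\;2^{d_1/7}\}.$$

**Corollary 3.** *Let $\nu=0$ and let the dimensions grow with $d_1/\log d\to\infty$. Under Assumptions 1–3, consider regret guarantees of the form $nG\,\mathrm{poly}(d,\kappa,1/\gamma,D)\,T^{1-c}$ with a fixed $c>0$. No such guarantee is possible for $n\le d-1$. One is possible for $n\ge d$ if the disturbance is measured, and for $n\ge d+1$ if it is not.*

The proof of Theorem 1 has two parts. Rounding keeps the base inputs of all agents equal, so the probes remain a well-conditioned experiment even when an unstable gain is selected. The scores then bound the cost of every gain from above, and they are accurate for stable gains.

The proof of Theorem 2 has three parts. We first show that a stable closed loop can evaluate Boolean formulas in the entries of $K$. We then build episodes whose output under $K$ is a product of random signs. For all but an exponentially small fraction of gains, some factor is perfectly hidden from the network. Finally, we correlate the cost with the output of one gain and bound the information that the network obtains about it.

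## Conclusion

For open-loop stable systems with unknown time-varying dynamics and a common disturbance, polynomial regret against state feedback requires $d_1+d_2$ agents once $d_1/\log d\to\infty$. That number suffices with a disturbance sensor, and one more agent replaces the sensor. The topology enters our upper bound only through the diameter. Open questions include the case $n=d$ without a sensor, private disturbances of constant size, and the threshold when $\kappa$ and $\gamma$ do not depend on the dimension.

## V. Supplementary

### A. The upper bound

Call an input sequence *admissible* if $\|u_s\|\le U$ for all $s$. For such a sequence $\|x_s(u)\|\le X(1+\kappa U)$. Hence $\|(y,u_s)\|\le R$ whenever $\|y-x_s(u)\|\le2$. Also $\|x_s^K\|\le X$ for $K\in\mathcal S$.

**Lemma 4.** *Let $M$ be a fixed matrix with $r$ rows and $k+1$ columns. Let $\xi_1,\dots,\xi_r\sim N(0,I_k)$ be independent, and let $\beta\in(0,1)$. With probability at least $1-\beta$, every vector $y$ admits a representation*
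$$My=\sum_{i=1}^rc_i\,M(1,\xi_i),\qquad \|c\|\le\sqrt r\,(6r/\beta)^2\|y\|.$$

*Proof.* Pad $M$ with zero columns, and the $\xi_i$ with fresh Gaussian entries, so that $k+1\ge r$. Factor $M=M'Q$, where $Q$ has $r$ orthonormal rows. After a rotation, the first column of $Q$ is $ae_1$ with $a\in[0,1]$.

Let $Z$ be the square matrix with columns $Q(1,\xi_i)$. These columns are independent with law $N(ae_1,I-a^2E_{11})$. Thus all entries of $Z$ are independent, with law $N(a,1-a^2)$ in the first row and $N(0,1)$ elsewhere.

Let $\tau=\beta/(6r)<1/4$, and let $\varrho_l$ be the distance from row $l$ to the span of the other rows. For $l\ge2$, we have $\mathbb P(\varrho_l\le\tau^2)\le\tau^2$. By rotation invariance, $\varrho_1$ is distributed as the norm of row 1 times $|\omega_1|$, where $\omega$ is an independent uniform unit vector in $\mathbb R^r$. We have $\mathbb P(|\omega_1|\le\tau)\le\sqrt r\tau$.

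Also $\mathbb P(|Z_{11}|\le\tau)\le2\tau$, because the density of $Z_{11}$ is at most 1 on $[-1/4,1/4]$. For $a^2\le1/2$ this follows from the variance. For $a^2>1/2$ it follows because any Gaussian density at distance $x$ from its mean is at most $1/(x\sqrt{2\pi e})$.

Hence all $\varrho_l$ exceed $\tau^2$ with probability at least $1-6r\tau$. In that case $\|Z^{-1}\|^2\le\sum_l\varrho_l^{-2}\le r\tau^{-4}$. Take $c=Z^{-1}Qy$. ∎

Define the *ideal run* as Algorithm 1 with the same shared seed, no probes, no private perturbations, and the true map $x_s(\cdot)$ in place of $\hat x_s(\cdot)$. All agents then apply the same inputs $\bar u$, which are independent of the probes. Choose $\delta=\Xi^{-c_1}$ with $c_1$ large enough that, in the ideal run,
$$\|\lfloor x_s(\bar u)\rceil-x_s(\bar u)\|\le\varepsilon/2,\qquad \|\tilde x_s(u)-x_s(u)\|\le\varepsilon/2\quad\text{for all admissible }u. \tag{2}$$

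**Lemma 5.** *Let $\alpha=\Xi^{-c_2}$ and $\nu\le\Xi^{-C}$, where $c_2$ is large relative to $c_1$ and $C$ is large relative to $c_2$. With probability at least $1-3/T$, every agent has base inputs $\bar u$.*

*Proof.* Let $\psi_q(u)=(x_q(u),u_q)$ if the disturbance is measured, and $\psi_q(u)=(x_q(u),u_q,1)$ otherwise. Given the shared seed, there is a fixed matrix $M_q$ with $n^\star$ rows such that
$$\psi_q(u)=M_q\big(1,(u-\bar u)/\alpha\big).$$
Each of the following events has probability at least $1-1/T$.

1. Every number rounded in the ideal run is at distance at least $\delta'=\delta\,\Xi^{-O(1)}$ from a rounding boundary. Indeed, there are $\Xi^{O(1)}$ such numbers, and each is independent of its own shift.
2. All applied probes satisfy $\|\xi_{i,t}\|\le\Xi^{O(1)}$, by Markov's inequality.
3. The conclusion of Lemma 4 holds for every $M_q$, with $\beta=1/(2T^2)$ and with $\xi_i$ the full probe sequence of agent $i$.

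Assume all three. We prove by induction on $t$ that all base inputs and rounded maps equal their ideal values. If this holds before round $t$, every agent computes the ideal $p_t$ and $K_t$. Moreover,
$$\|x_{i,t}-x_t(\bar u)\|\le\Xi^{O(1)}(\alpha+\nu)<\delta'.$$
So the rounded states and the base inputs in round $t$ are ideal.

It remains to treat step 5. Let $\Delta_q$ be the fitted value minus the true value of $[A_q\ B_q]$ in the measured case, and of $[A_q\ B_q\ w_q]$ otherwise. Both models fit the data within $\nu$. Also $\|\hat A_q-A_q\|\le2\kappa$ and $\|x_{i,q}-x_q(u_i)\|\le X\nu$. Therefore
$$\|\Delta_q\psi_q(u_i)\|\le4\kappa X\nu\qquad(i\le n^\star,\ q<s).$$
By the induction hypothesis, $\psi_q(u_i)=M_q(1,\xi_i)$. The third event then gives $\|\Delta_q\psi_q(u)\|\le\Xi^{O(1)}\nu/\alpha$ for every sequence $u$ of Euclidean norm at most 1.

Subtracting the true recursion from the fitted one yields
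$$\hat x_s(u)-x_s(u)=\sum_{q<s}\hat\Phi_0(s,q+1)\,\Delta_q\psi_q(u).$$
The fitted model satisfies Assumption 3, so the right side has norm at most $\Xi^{O(1)}\nu/\alpha$. Evaluate it at $u=0$ and at the coordinate vectors. For large $C$, every coefficient of $\hat x_s$ is within less than $\delta'$ of the true one, and so rounds to the same value. ∎

**Lemma 6.** *Let $K^*\in\mathcal S$ and $K\in\mathcal N$ satisfy $\|K-K^*\|\le\varepsilon/U$. In the ideal run, every $K$-history satisfies*
$$\|(y_t,u_t)-(x_t^{K^*},K^*x_t^{K^*})\|\le17/T.$$

*Proof.* Write $x_s=x_s(u)$, $x_s^*=x_s^{K^*}$ and $s_0=r+H$. By (2), $\|y_s-x_s\|\le2\varepsilon$. After $H$ zero inputs, $\|x_{s_0}\|\le X+\kappa(1-\gamma)^HR\le2X$.

We claim that $\|y_s\|\le U/\kappa$ for $s_0\le s\le t$. Suppose this holds for $s_0\le q<s$. The projection is then inactive at those times, and $\|u_q-K^*x_q\|\le3\kappa\varepsilon$. Since
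$$x_{q+1}-x^*_{q+1}=(A_q+B_qK^*)(x_q-x_q^*)+B_q(u_q-K^*x_q),$$
we obtain
$$\|x_s-x_s^*\|\le3\kappa X(1-\gamma)^{s-s_0}+\frac3{\kappa T}. \tag{3}$$
Hence $\|y_s\|\le X+3\kappa X+3+2\le U/\kappa$, which proves the claim.

As $t-s_0\ge H$, (3) gives $\|x_t-x_t^*\|\le6/(\kappa T)$. It follows that $\|y_t-x_t^*\|\le8/T$ and $\|u_t-K^*x_t^*\|\le9/T$. ∎

**Proof of Theorem 1.** We first pass to the ideal run. The base inputs $\bar u_j$ of agent $j$ are always admissible. Its actual state-input pair is within
$$V=2\kappa X\big(\alpha\max_s\|\xi_{j,s}\|+\nu\big)$$
of $(x_t(\bar u_j),\bar u_{j,t})$, and $\mathbb EV^2\le T^{-2}$. By Assumption 2, this changes the expected total cost by at most $nGT\,\mathbb E[(R+V)V]\le2nGR$. The failure event of Lemma 5 contributes at most $6nGR^2$.

Now consider the ideal run, and condition on the shifts used to round the maps. The losses $\ell_t\in[0,1]^{\mathcal N}$ are then fixed. Step 2 is a maximal coupling, so $K_t\sim p_t$. Since $p_{t+1}\ge e^{-\eta}p_t$, consecutive distributions are within total variation $\eta$. Thus the gain changes with probability at most $\eta$ in each round.

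Undelayed exponential weights has regret at most $\log|\mathcal N|/\eta+\eta T/8$ for losses in $[0,1]$ [18, Theorem 2.2]. Its distribution is within total variation $2D\eta$ of $p_t$. Hence, for every $K\in\mathcal N$,
$$\mathbb E\sum_t\ell_t(K_t)-\sum_t\ell_t(K)\le\frac{\log|\mathcal N|}\eta+(2D+1)\eta T. \tag{4}$$

Suppose the last change of gain occurred at least $2H$ rounds before $t$. By (2), the sequence $(\lfloor x_s(\bar u)\rceil,\bar u_s)_{s\le t}$ is a $K_t$-history. The network cost in round $t$ is therefore at most $\sum_i\ell_{i,t}(K_t)+nGR/T$. The expected number of other rounds is at most $\min\{T,2H\}+2H\eta T$. In each of them, the cost exceeds the total score by at most $2nGR^2$.

Let $K^*$ be optimal in $\mathcal S$, and let $K$ be its nearest point in $\mathcal N$. For $t>2H$, Lemma 6 gives
$$\sum_i\ell_{i,t}(K)\le f_t(x_t^{K^*},K^*x_t^{K^*})+17nGR/T.$$
For $t\le2H$, the score and the cost differ by at most $nGR^2$. Combining these estimates with (4),
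$$\mathrm{Regret}_T^j=O\Big(nGR^2\Big[\frac{\log|\mathcal N|}\eta+\eta(H+D)T+\min\{T,H\}\Big]\Big).$$
Use $\min\{T,H\}\le\sqrt{HT}$ and substitute the parameters. ∎

### B. Computing with the feedback gain

From now on $d_1\ge3$. Let $\mathcal B$ be the set of matrices in $\{0,1\}^{d_2\times d_1}$ whose first column is zero.

A *step* is a pair $(A,B)$, and a *program* is a finite sequence of steps. Its *action* at $K$ is the product of the matrices $A+BK$, with the first step rightmost. A program is *tame* if the following quantities are at most $d^{O(1)}$: its length, the norms of its matrices, and the norm of the action of every contiguous subprogram at every $K\in\mathcal B$.

**Lemma 7.** *Let $g:\mathcal B\to\{0,1\}$ be computed by a Boolean formula of fan-in two and depth $O(\log d)$ in the entries of $K$. Let $a\ne b$. There is a tame program $\mathrm{Turn}_{a\to b}(g)$ whose action at $K\in\mathcal B$ is the identity if $g(K)=0$, and is an orthogonal matrix sending $e_a$ to $e_b$ if $g(K)=1$.*

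*Proof.* Write the formula with AND and NOT gates. We realize $I+\epsilon g(K)E_{ab}$, for all $a\ne b$ and $\epsilon=\pm1$, by induction on the formula. Any fixed matrix is realized by one step with $B=0$, which covers constants.

Suppose $g(K)=K_{lq}$ with $q\ge2$, and let $k^\top$ be row $l$ of $K$. The steps $(I,\pm e_1e_l^\top)$ act as $I\pm e_1k^\top$. Choose $r\notin\{1,q\}$ and put $S=I+\epsilon E_{qr}$. Since $k_1=0$ and $Se_1=e_1$,
$$S^{-1}(I+e_1k^\top)S\,(I-e_1k^\top)=I+\epsilon K_{lq}E_{1r}.$$
Conjugation by a permutation matrix moves $(1,r)$ to $(a,b)$. This takes six steps, and all partial products have norm $O(d)$.

For the gates we follow [14]. With $c\notin\{a,b\}$,
$$I+\epsilon(1-g)E_{ab}=(I+\epsilon E_{ab})(I-\epsilon gE_{ab}),$$
$$I+\epsilon gg'E_{ab}=(I+\epsilon gE_{ac})(I+g'E_{cb})(I-\epsilon gE_{ac})(I-g'E_{cb}).$$
The recursion tree has depth $O(\log d)$ and branching at most four, so the length is polynomial. A contiguous subprogram splits into at most two partial leaves and $O(\log d)$ complete subtrees. Each complete subtree acts with norm at most 2. The program is therefore tame.

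Finally, take $\mathrm{Turn}_{a\to b}(g)$ to realize $(I+gE_{ba})(I-gE_{ab})(I+gE_{ba})$. For $g=1$, this sends $e_a$ to $e_b$ and $e_b$ to $-e_a$, and fixes the other basis vectors. ∎

### C. The hard instances

**Gains.** Let $\mu_0$ be a distribution on $\{0,1\}^{d_2}$ with fair, four-wise independent coordinates and support $\mathcal C$ of size at most $(2d_2)^4$. The standard construction uses a binary field of size between $d_2$ and $2d_2$. One evaluates a uniformly random polynomial of degree at most three at $d_2$ distinct points and keeps one bit of each value.

Let $\mu$ be the law on $\mathcal B$ whose columns $2,\dots,d_1$ are independent samples from $\mu_0$. Set
$$\mathcal Z=\{(e_1,0)\}\cup\{(e_q,c):2\le q\le d_1,\ c\in\mathcal C\},\qquad m=|\mathcal Z|\le16d^5,\qquad \rho=(13/16)^{d_1-1}.$$
Every gain has mass $\mu(K)\le2^{-(d_1-1)}\le\rho$.

**Hash functions.** Let $l=\lceil\log_2d_1\rceil$. Apply a uniformly random affine map over $\mathbb F_2$ to the entries of $K$, with values in $\mathbb F_2^l$. Follow it by a fixed surjection onto $[d_1]$, and call the result $J(K)$. The values at distinct gains are pairwise independent, and $\mathbb P(J(K)=q)\ge1/(2d_1)$ for all $q$. Write
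$$\zeta(K)=(e_{J(K)},Ke_{J(K)}).$$
For fixed $J$, the predicates $J(K)=q$ and $\zeta(K)=\zeta$ have formulas of depth $O(\log d)$, since parities, conjunctions and disjunctions of polynomially many bits do.

**Stages.** A stage draws an independent hash $J$, uniform $\zeta\in\mathcal Z$ and uniform sign $\sigma$. It then draws $\Gamma$ uniformly from the ball of radius $\Lambda=64d^2$ in $\zeta^\perp\subset\mathbb R^d$, and sets
$$\phi=\sigma\zeta/\|\zeta\|^2+\Gamma,\qquad\text{so that}\quad\langle\phi,\zeta\rangle=\sigma.$$
The stage has zero disturbance and consists of three parts.

1. *Routing.* Run $\mathrm{Turn}_{1\to q}(\mathbb 1[J(K)=q])$ for $q=2,\dots,d_1$.
2. *Hidden step.* Apply the single step $x^+=\langle\mathbf 1,x\rangle e_1+\langle\phi,(x,u)\rangle e_2$.
3. *Selection.* Run $\mathrm{Turn}_{2\to1}(\mathbb 1[\zeta(K)=\zeta])$, and then the step $(E_{11},0)$.

The matrices of these programs depend on $J$, $\zeta$ and $\phi$, and not on any particular gain. We pad with identity steps so that each part has a fixed length.

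Suppose a gain $K\in\mathcal B$ enters the stage at state $se_1$. It reaches the hidden step with $(x,u)=s\zeta(K)$, and leaves that step at $s(e_1+\langle\phi,\zeta(K)\rangle e_2)$. The whole stage therefore acts as
$$se_1\ \longmapsto\ \begin{cases}\sigma se_1,&\zeta(K)=\zeta,\\ se_1,&\text{otherwise.}\end{cases} \tag{5}$$

**Episodes.** An episode starts with a round in which $(A,B,w)=(0,0,e_1)$. It continues with $4md_1^2$ independent stages and ends with a round in which $(A,B,w)=(0,0,0)$. Its length is $L=d^{O(1)}$. By (5), the state of $K$ in the last round is $\chi_Ke_1$, where $\chi_K$ is the product of the signs of the stages with $\zeta(K)=\zeta$. We concatenate independent episodes and fill any remaining rounds with zero dynamics.

**Lemma 8.** *If $\kappa,1/\gamma\ge d^C$, then every realization satisfies Assumptions 1 and 3, and $\mathcal B\subseteq\mathcal S$.*

*Proof.* Complete turns act orthogonally, so each stage is tame. Each stage ends with the projection onto $e_1$, and maps $e_1$ to $\pm e_1$. In a product over consecutive rounds of an episode, all complete stages after the first such projection contribute only a sign. The product thus has norm $d^{O(1)}$.

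A product over $L$ or more rounds contains a zero factor. For $\gamma\le1/L$ we have $(1-\gamma)^L\ge1/4$. Hence every $K\in\mathcal B$, including $K=0$, is $(\kappa,\gamma)$-stable. The bounds on $B_t$ and $w_t$ hold by construction. ∎

### D. What the network can observe

We merge the agents into one learner and give it additional information. Its *view* contains its random seeds, the previously revealed costs, and the following data from each stage.

The hash $J$ is revealed at the start of the stage. At the hidden step, the learner chooses its inputs. Since $n\le d-1$, there is a unit vector $h$ orthogonal to all $n$ state-input pairs, and we select one by a fixed measurable rule. We then reveal $\zeta$ and the line $\phi+\mathbb Rh$.

These data determine the states of all agents throughout the stage. Every action of the original algorithm is therefore a function of the view.

Define $\mathcal Z_h=\{\zeta\in\mathcal Z:|\langle h,\zeta\rangle|\ge1/(16d)\}$.

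**Lemma 9.** *For every unit vector $h$, the gains $K$ with $(e_q,Ke_q)\notin\mathcal Z_h$ for all $q$ have $\mu$-measure at most $\rho$.*

*Proof.* Write $h=(a,b)$ with $a\in\mathbb R^{d_1}$. If $\|b\|<1/(4d)$, then $|a_q|\ge1/(2\sqrt d)$ for some $q$, while $|\langle b,Ke_q\rangle|\le1/(4\sqrt d)$. This $q$ works for every gain in the support of $\mu$.

Otherwise, fix $q\ge2$ and let $Y=a_q+\langle b,Ke_q\rangle$. Four-wise independence gives $\mathbb EY^2\ge\|b\|^2/4$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. By the Paley–Zygmund inequality,
$$\mathbb P\big(|Y|\ge\|b\|/4\big)\ge\mathbb P\big(Y^2\ge\tfrac14\mathbb EY^2\big)\ge3/16.$$
The $d_1-1$ columns are independent, which gives the bound. ∎

When $\zeta\in\mathcal Z_h$, the revealed line meets $\zeta^\perp$ in exactly one point,
$$o=\phi-\frac{\sigma h}{\langle h,\zeta\rangle}=\Gamma+\sigma y,\qquad\text{where}\quad y=\frac\zeta{\|\zeta\|^2}-\frac h{\langle h,\zeta\rangle}\in\zeta^\perp.$$
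Given $h$ and $\zeta$, the line and $o$ determine each other. Call the stage *ambiguous* if $\zeta\in\mathcal Z_h$ and both $\|o-y\|$ and $\|o+y\|$ are at most $\Lambda$.

An ambiguous stage *erases* every gain with $\zeta(K)=\zeta$. A gain *survives* an episode if no stage of that episode erases it. These events are determined by the view.

**Lemma 10.** *Given the view when the inputs at a hidden step are chosen, and given a value $\zeta\in\mathcal Z_h$, the stage is ambiguous with probability at least $1/2$. If $K$ does not survive an episode, then $\chi_K$ has conditional mean zero given the view at the start of the last round of that episode.*

*Proof.* We have $\|y\|^2=\langle h,\zeta\rangle^{-2}-\|\zeta\|^{-2}\le(16d)^2$. The stage is therefore ambiguous whenever $\|\Gamma\|\le\Lambda-32d$. This event has probability $(1-\frac1{2d})^{d-1}\ge\frac12$.

Given $\sigma$, the point $o$ is uniform on the ball of radius $\Lambda$ around $\sigma y$ in $\zeta^\perp$. At an ambiguous stage it lies in both balls, so the posterior of $\sigma$ is uniform.

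Condition on the view before a stage and on all earlier signs. The joint law of the new sign and the newly revealed data then depends only on that view. The posterior of the signs of an episode therefore factorizes over its stages. If $K$ is erased, $\chi_K$ has a conditionally independent uniform factor. ∎

**Lemma 11.** *For every learner and every episode,*
$$\mathbb E\,\mu\{K:K\text{ survives}\}\le p:=4md_1\sqrt\rho.$$

*Proof.* Condition on the view before a stage. Let $S$ be the set of gains not yet erased in this episode, and let $S'$ be the same set after the stage. For $z\in\mathcal Z$, put
$$a(z)=\mu\{K\in S:\zeta(K)=z\},\qquad \bar a(z)=\mathbb E_J\,a(z).$$
Pairwise independence gives $\mathrm{Var}\,a(z)\le\sum_K\mu(K)^2\le\rho$. Hence
$$\mathbb E\sum_{z\in\mathcal Z}|a(z)-\bar a(z)|\le m\sqrt\rho. \tag{6}$$
By Lemma 9, *every* unit vector $h$ satisfies
$$\sum_{z\in\mathcal Z_h}\bar a(z)\ge\frac{\mu(S)-\rho}{2d_1}. \tag{7}$$
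In particular, (7) applies to the learner's $h$, although that vector depends on $J$.

The vector $\zeta$ is uniform on $\mathcal Z$ and independent of $(J,h)$. Lemma 10, (6) and (7) give
$$\mu(S)-\mathbb E\mu(S')\ge\frac1{2m}\,\mathbb E\sum_{z\in\mathcal Z_h}a(z)\ge\frac{\mu(S)-3md_1\sqrt\rho}{4md_1}.$$
Iterating over $4md_1^2$ stages bounds the expected surviving mass by $3md_1\sqrt\rho+e^{-d_1}\le p$. ∎

### E. The lower bound

Since $\frac12\log_2\frac{16}{13}>\frac17$, we have $p\le d^{O(1)}2^{-d_1/7}$. The hypothesis $d_1\ge C\log d$ ensures that $p\le1/4$.

**Proof of Theorem 2(a).** Use $N=\lfloor T/L\rfloor$ episodes. In the last round of each episode, every local cost is $G\,|\langle e_1,x\rangle-\lambda|$ for a label $\lambda\in\{\pm1\}$. All other costs vanish. Set
$$\theta=\tfrac14\min\{1,(pN)^{-1/2}\}.$$
Under $\mathbb P_K$, each label equals that episode's $\chi_K$ with probability $(1+\theta)/2$, independently. Under $\mathbb P_\circ$, the labels are independent fair signs. In both cases the entire instance is drawn before play, and the disturbances are deterministic.

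Let $\bar\lambda$ be the $\mathbb P_K$-mean of a label given the view just before it is revealed. By Lemma 10,
$$|\bar\lambda|\le\theta\,\mathbb 1[K\text{ survives the episode}]. \tag{8}$$
All other increments of the view have the same conditional law under $\mathbb P_K$ and $\mathbb P_\circ$. The divergence of a fair sign from a sign with mean $\bar\lambda$ is $-\frac12\log(1-\bar\lambda^2)\le\bar\lambda^2$.

Let $Y_K\in[0,N]$ count the episodes that $K$ survives. For the laws of the full view, the chain rule gives
$$\mathrm{KL}(\mathbb P_\circ\|\mathbb P_K)\le\theta^2\,\mathbb E_\circ Y_K.$$
By Pinsker's inequality, $\mathbb E_KY_K\le\mathbb E_\circ Y_K+N\theta\sqrt{\mathbb E_\circ Y_K/2}$. Average over $K\sim\mu$, and apply Jensen's inequality and Lemma 11:
$$\mathbb E_{K\sim\mu}\mathbb E_KY_K\le N\big(p+\theta\sqrt{pN/2}\big)\le N/2. \tag{9}$$

Under $\mathbb P_K$, the gain $K$ has expected network cost $nG(1-\theta)$ per episode. For real $s$, we have $|s-\lambda|\ge1-\lambda\Pi_1[s]$. The state of agent $j$ in the last round is determined by the view before the label. By (8), its conditional expected cost is at least $nG(1-\theta\,\mathbb 1[K\text{ survives}])$.

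By Lemma 8, $K\in\mathcal S$. Using (9), the regret averaged over the random instance is at least
$$\frac{nG\theta N}2=\frac{nG}8\min\{N,\sqrt{N/p}\}.$$
Some fixed instance attains this value. The bounds $N\ge T/(2L)$, $L=d^{O(1)}$ and $p\le d^{O(1)}2^{-d_1/7}$ finish the proof. ∎

**Proof of Theorem 2(b).** We move the label into the dynamics. Start each episode with disturbance $ae_1$, where $a$ is a small inverse power of $d$. Just before the last round, insert a round with
$$A=\frac\lambda{4a}E_{11},\qquad B=0,\qquad w=-e_1.$$
The label enters the view after this round. Lemma 8 still holds, because the new step has polynomial norm and occurs once per episode. Use $N=\min\{\lfloor T/(L+1)\rfloor,\lfloor1/p\rfloor\}$ episodes. Then $\theta=1/4$, and (8) and (9) hold unchanged.

Under $\mathbb P_K$, the gain $K$ reaches the last round at state $(\lambda\chi_K/4-1)e_1$, with input zero because $Ke_1=0$. Its expected local cost in that round is $1-\frac1{16}$. Its local cost over the rest of the episode is at most $a^2d^{O(1)}$, which we make at most $\frac1{64}$.

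Agent $j$ reaches the last round at state $(\lambda s-1)e_1$, where $s$ is determined by the view before the label. Its conditional expected local cost is at least
$$s^2-2s\bar\lambda+1\ge1-\bar\lambda^2\ge1-\tfrac1{16}\mathbb 1[K\text{ survives}].$$
Its other costs are nonnegative, and $K$ pays nothing after the last episode. By (9), the average regret is at least $nN(\frac1{32}-\frac1{64})=nN/64$. The bounds on $L$ and $p$ give the claim. ∎

**Proof of Corollary 3.** The positive statements follow from Theorem 1. For $n\le d-1$, take $\kappa=1/\gamma=d^C$ and $T=\lfloor2^{d_1/7}\rfloor$, and note that $D<d$. Theorem 2(a) gives regret at least $nG\,d^{-C}T$. A guarantee of the stated form would force $T^c\le\mathrm{poly}(d)$, which fails when $d_1/\log d\to\infty$. ∎
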